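# Almost Every Needle: Optimal Hit Discovery for Batched Perturbation Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation screen tests $N=Tb$ of $n$ candidates in $T$ batches of size $b$, and aims to find responses above a threshold. Rubbi et al. (2026) state that Probability-of-Hit finds $N/2-o(N)$ such hits under a margin condition. We show that a guarded version of their rule matches an oracle that knows every response, up to $O(\sqrt{N\gamma_N\log n}+b)$ hits in expectation, where $\gamma_N$ is the maximum information gain. This holds for every Gaussian process prior with unit variances, at every fixed threshold, and needs no margin. For $n\ge N^2$ the bound is optimal up to a constant factor. We also prove a high-probability guarantee with leading term $N$ when margin hits are plentiful, and a corrected guarantee for the unmodified rule. Two counterexamples show that some modification is necessary.

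## 1 Introduction

Genetic screens can test only a small part of a library, and they return results one batch at a time. Their purpose is often *hit discovery*: finding many perturbations whose effect exceeds a threshold $\tau$. A candidate just below the threshold earns nothing, although it may be very hard to tell apart from a hit.

Rubbi et al. (2026) analyze Probability-of-Hit (PoH), which selects the $b$ untested candidates with the largest posterior hit probabilities. Their main theorem assumes confidence intervals of width $\beta$ and one candidate exceeding the threshold by $\varepsilon$. For fixed noise variance, it states that with probability $1-\delta$ the number of hits found satisfies

$$
H_T\ge \frac N2-\sqrt{\tfrac N2\log\tfrac2\delta}-O\!\left(\frac{\beta^3}{\varepsilon^2}\sqrt{\gamma_N\,(N+b^2\gamma_T)}\right).\tag{1}
$$

This leaves half of the budget unaccounted for and deteriorates as the margin shrinks. It also needs correction. A library may contain only one hit, and we show that (1) fails even when $N$ margin hits are available.

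In this work, we compare with an oracle, which finds $N$ hits or all of them, whichever is fewer. We determine the worst-case expected price of not being that oracle.

**Contributions.**

- We introduce Guarded Probability-of-Hit. With high probability it finds all margin hits or $N-b-O(\beta^2\gamma_N/\varepsilon^2)$ hits (Theorem 4.3a).
- Our main result removes the margin: the expected gap to the oracle is $O(\sqrt{N\gamma_N\log n}+b)$ (Theorem 4.3b).
- We prove a matching lower bound for all policies, including the factor $\sqrt{\log n}$ (Theorem 5.1).
- We prove a guarantee with leading constant one for unmodified PoH (Theorem 4.5), and show that PoH satisfies neither part of Theorem 4.3 (Proposition 5.2).

## 2 Related Work

**Thresholded objectives.** PoH descends from the probability of improvement (Kushner, 1964). It is the one-step policy of active search (Garnett et al., 2012) and the "probability of being good" of Cai et al. (2021). The latter bound the number of queries that are suboptimal by a fixed gap, and Takeno and Iwazaki (2026a) give such bounds in expectation for Thompson sampling. These results allow repeated queries and forgive near misses. Theorem 4.3a adapts the elimination argument of Cai et al. Our labels are those of level-set estimation (Gotovos et al., 2013).

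**Discovery without replacement.** Vanchinathan et al. (2015) and Xu et al. (2022) bound the regret for the *sum* of selected responses. That regret is the integral of hit regret over all thresholds, so it does not control a prescribed threshold. We know of no earlier margin-free square-root bound for hit regret under general Gaussian process (GP) priors.

**Batch selection.** We update variances within a batch, as in Contal et al. (2013) and Desautels et al. (2014), and use phases, as in batched elimination (Li and Scarlett, 2022). For the usual regret of batched Thompson sampling, Takeno and Iwazaki (2026b) obtain an additive term of order $b$ times an information gain. The count in Appendix B is of the same kind.

**Gaussian anti-concentration.** Chernozhukov et al. (2015) bound the density of a Gaussian maximum by a monotonicity argument, which Kozbur (2021) extends to order statistics. We use their argument with a different weight: the information that a candidate adds to those ranked above it. This step gives the square-root rate.

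## 3 Setting

### 3.1 Perturbation Space and Protocol

The library $\mathcal G$ has $n\ge N=Tb\ge2$ candidates, with unknown responses $f(g)$. In round $t$ the experimenter selects a set $B_t$ of $b$ untested candidates, and then observes a noisy value of each response.

### 3.2 Hit Discovery Objective

Let $\mathcal G^\star=\{g:f(g)>\tau\}$ be the hits and $\mathcal G^\star_\varepsilon=\{g:f(g)\ge\tau+\varepsilon\}$ the margin hits. Let $H_t$ be the number of hits selected in the first $t$ rounds. The *hit regret* is

$$R_T=\min\{N,|\mathcal G^\star|\}-H_T\ \ge 0.$$

### 3.3 Predictive Model

The surrogate is a GP with mean $m$, kernel $k$ satisfying $0<k(g,g)\le1$, and noise variance $\lambda>0$. Its posterior mean and standard deviation at the start of round $t$ are $\mu_t$ and $\sigma_t$. The hit probability is $p_t(g)=\Phi\big((\mu_t(g)-\tau)/\sigma_t(g)\big)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\bar\Phi=1-\Phi$.

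The posterior standard deviation after observing a set $Y$ is written $\sigma(g\mid Y)$. It does not depend on the observed values. Define

$$
I(X)=\tfrac12\log\det(\mathrm{Id}+\lambda^{-1}K_X),\qquad I(X\mid Y)=I(X\cup Y)-I(Y),
$$

$$
\gamma_r=\max_{|X|\le r}I(X),\qquad c_\lambda=\frac{2}{\log(1+\lambda^{-1})},\qquad \Gamma_r=c_\lambda\gamma_r,
$$

where $K_X$ is the kernel matrix of $X$. We also use three constants of the prior:

$$
v=\min_g\sqrt{k(g,g)},\qquad a=\max_g\frac{(\tau-m(g))_+}{\sqrt{k(g,g)}},\qquad \kappa=\frac{2+a}{v}.
$$

For zero mean and unit variances, $\kappa=2+\tau_+$.

### 3.4 Challenges

Resolving all responses to accuracy $\varepsilon$ costs about $\gamma_N/\varepsilon^2$ queries, while ignoring smaller margins can lose about $\varepsilon N$ hits. Balancing these costs gives only $N^{2/3}\gamma_N^{1/3}$. Batching adds a second difficulty: every pause for feedback can waste a batch, and the number of pauses grows with the accuracy required.

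## 4 An Algorithm to Discover Almost Every Needle

### 4.1 Guarded Probability-of-Hit

The algorithm ranks by hit probability where that probability is decisive, and by uncertainty elsewhere. It also keeps some certain hits in reserve, to fill batches while it waits for feedback.

Each unselected candidate is *accepted*, *rejected* or *undecided*. The first two labels are permanent. At any slot of a batch:

- $\tilde\sigma(g)$ is $\sigma(g\mid Y)$, where $Y$ contains all earlier selections, including those in the current batch;
- $\alpha$ is the number of unselected accepted candidates;
- $\ell$ is the number of slots left in the whole experiment, including this one.

An accepted candidate is *held* if it lies in the reserve $\mathcal P$ and $\alpha<\ell$.

> **Algorithm 1: Guarded Probability-of-Hit**
>
> **Require:** $\mathcal G,\tau,b,T$, the surrogate, and a width $\beta>0$.
>
> Put each candidate in $\mathcal P$ independently with probability $1/2$. Mark all candidates undecided and set $w=1/\kappa$. For $t=1,\dots,T$:
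>
> 1. Accept each undecided $g$ with $p_t(g)>\Phi(\beta)$. Reject each undecided $g$ with $p_t(g)<\Phi(-\beta)$.
> 2. Fill the $b$ slots one at a time with unselected candidates, using the first rule that applies:
>    - **R1.** Take the accepted, non-held candidate with the largest $p_t$.
>    - **R2.** Take the undecided candidate with the largest $\tilde\sigma$, provided $2\beta\tilde\sigma>w$.
>    - **R3.** Take the held candidate with the largest $p_t$.
>    - **R4.** Take the undecided candidate with the largest $\tilde\sigma$.
>    - **R5.** Take the rejected candidate with the largest $p_t$.
> 3. Observe the batch. If R3, R4 or R5 was used in this round, halve $w$.

Ties are broken in a fixed order. The algorithm needs neither a margin nor a bound on $\gamma_N$.

### 4.2 Analysis

**Probabilistic model.** The first assumption is that of Rubbi et al., with a single width for the whole horizon.

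**Assumption 4.1 (Posterior concentration).** The following event has probability at least $1-\delta$:

$$\mathcal E=\{\,|f(g)-\mu_t(g)|\le\beta\sigma_t(g)\ \text{ for all } g\in\mathcal G,\ t\le T\,\}.$$

**Assumption 4.2 (Gaussian prior).** The response is drawn as $f\sim\mathrm{GP}(m,k)$, and the noise variables are independent $\mathcal N(0,\lambda)$.

Under Assumption 4.2, the posterior of $f(g)$ is $\mathcal N(\mu_t(g),\sigma_t^2(g))$. A union bound with $2\bar\Phi(\beta)\le e^{-\beta^2/2}$ then gives Assumption 4.1 with $\beta=\sqrt{2\log(nT/\delta)}$.

**Theorem 4.3 (Hit discovery guarantee for Guarded PoH).**

**(a)** Under Assumption 4.1, with probability at least $1-\delta$, simultaneously for all $\varepsilon>0$,

$$
H_T\ge\min\{|\mathcal G^\star_\varepsilon|,\ N-b-N_\varepsilon\},
$$

where $N_\varepsilon=\max\{r\in\{0,\dots,N\}:r\varepsilon^2\le4\beta^2\Gamma_r\}\le4\beta^2\Gamma_N/\varepsilon^2$.

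**(b)** Under Assumption 4.2, with $\beta=\sqrt{2\log(nTN)}\le\sqrt{6\log n}$,

$$
\mathbb E R_T\le136\,\kappa\beta\sqrt{N\Gamma_N}+50\,b.
$$

**Remark 4.4 (Asymptotic implications).** When $N$ margin hits exist, part (a) raises the leading term of (1) from $N/2$ to $N$ and removes its $\sqrt N$ terms. The batch cost falls to a single batch.

For part (b), let $n$ be polynomial in $N$ and let the library lie in $[0,1]^d$. Known bounds on $\gamma_N$ (Srinivas et al., 2010; Vakili et al., 2021; Iwazaki, 2025) give regret $\tilde O(\sqrt N)+O(b)$ for the squared exponential kernel. For Matérn kernels with $\nu>1$ they give $\tilde O(N^{(\nu+d)/(2\nu+d)})+O(b)$.

**Proof sketch.** At resolution $w$, all undecided candidates lie in a band of width $O(w)$ around the threshold. The algorithm queries this band only after testing every non-reserve candidate above it. Given those observations, we show that the band carries expected information $O(w\gamma_N)$, instead of $\gamma_N$. Halving the resolution therefore costs $O(\beta^2\gamma_N/w)$ queries. Stopping at resolution $w$ loses $O(wN)$ hits, and these two costs balance at the claimed rate. The reserve makes the expected cost of the $j$th pause summable in $j$. Appendix A gives the full proof.

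The unmodified rule also admits a guarantee with leading constant one, provided near misses are charged.

**Theorem 4.5 (Guarantee for unmodified PoH).** Let $M_\varepsilon=|\{g:\tau-\varepsilon<f(g)\le\tau\}|$. On $\mathcal E$, for all $\varepsilon>0$, PoH satisfies $H_T\ge\min\{|\mathcal G^\star|,\,N-M_\varepsilon-L_\varepsilon\}$, where

$$
L_\varepsilon=\min\left\{2\gamma_N\Big(b+\frac{4\lambda\beta^2}{\varepsilon^2}\Big),\ \frac{4b\beta^2\Gamma_T}{\varepsilon^2}\right\}.
$$

Under Assumption 4.2, with $\beta$ as in Theorem 4.3b,

$$\mathbb E R_T\le9(n/v)^{2/3}(\lambda\beta^2\gamma_N)^{1/3}+2b\gamma_N+1.$$

For fixed $v$ and $\lambda$, PoH thus has regret $o(N)$ whenever $n=O(N)$ and $(b+\log n)\gamma_N=o(N)$. The proof is in Appendix B.

## 5 Hard Instances

We now answer two questions. *RQ1:* Can any policy improve on Theorem 4.3b? *RQ2:* Can the guard be dropped? All instances below satisfy Assumption 4.2 with unit variances. Proofs are in Appendix C.

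### 5.1 The Rate Is Optimal

**Theorem 5.1.** Fix $\tau$ and $\lambda$. There is $c>0$ with the following property. For all $T$, $b$, $n\ge2N$ and $\gamma\ge\log(1+N/\lambda)$, some zero-mean, unit-variance prior on $n$ candidates has $\gamma_N\le\gamma$, and under it every policy satisfies

$$
\mathbb E R_T\ge c\left(\min\left\{N,\sqrt{N\gamma\log(n/N)}\right\}+b\right).
$$

The condition on $\gamma$ is mild, since unit variances force $\gamma_N\ge\frac12\log(1+N/\lambda)$. For $n\ge N^2$, Theorems 4.3b and 5.1 show that the optimal worst-case regret over these priors is

$$\Theta\left(\min\left\{N,\sqrt{N\gamma\log n}\right\}+b\right).$$

### 5.2 Unmodified PoH Falls Short

**Proposition 5.2.** Let $\lambda=1$.

**(a)** For $b=1$ and $\tau=0$, there is a zero-mean prior with $n=2N$ and $\gamma_N\le\log(1+N)$ such that PoH satisfies

$$\mathbb P\big(|\mathcal G^\star_1|=N\text{ and }H_T\le1\big)\ge cN^{-3/2},$$

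where $c>0$ is universal.

**(b)** For $T=b$ and $\tau=1$, there is a prior with $n=20N$, $\kappa\le3.1$ and $\gamma_N=O(\sqrt N\log N)$ on which PoH has $\mathbb E R_T\ge(0.84-o(1))N$.

Taking $\delta=N^{-2}$ in the first instance contradicts (1) for large $N$. The relevant lemma of Rubbi et al. covers only queries with $f(g)\le\tau-\varepsilon$, whereas this instance traps PoH among near misses. On the second instance, Guarded PoH has regret $O(N^{3/4}\log N)$.

## 6 Conclusion

Hit discovery under a Gaussian prior admits square-root regret at any prescribed threshold, although the objective is discontinuous. Batching adds only a constant number of batches to this bound. Both costs are unavoidable in the worst case.

## 7 Limitations and Future Work

The margin-free bound requires a correctly specified prior, and its constants are not optimized. When $n$ is proportional to $N$, the upper and lower bounds differ by a factor $\sqrt{\log n}$. Optimality is over priors with a given information gain, so particular kernels may allow better rates. We have not determined the exact expected regret of unmodified PoH for $b=1$, and we report no experiments.

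## Impact Statement

This work is theoretical. Its guarantees should inform the budget of a screen only after the calibration of the surrogate has been checked.

## Appendix A. Proof of Theorem 4.3

**Step 0: Events.** On $\mathcal E$, every accepted candidate is a hit and no rejected candidate is a hit. A candidate still undecided after the labelling in round $t$ has $|\mu_t(g)-\tau|\le\beta\sigma_t(g)$, so

$$|f(g)-\tau|\le2\beta\sigma_t(g).\tag{2}$$

Call a selection by R2 or R4 a *probe*. If R5 is ever used, only rejected candidates remain, so every hit has been selected. Otherwise every selected non-hit is a probe. Hence

$$R_T\le\#\{\text{probes}\}\quad\text{on }\mathcal E.\tag{3}$$

Once $\alpha\ge\ell$, rule R1 applies and lowers both numbers by one, while new labels can only raise $\alpha$. From then on only R1 is used.

### A.1 Counting uncertain selections

The standard deviation $\sigma(g\mid Y)$ is nonincreasing in $Y$. For $g\notin Y$, the Schur complement formula gives

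$$I(\{g\}\mid Y)=\tfrac12\log\big(1+\lambda^{-1}\sigma^2(g\mid Y)\big).$$

Thus $I$ is monotone and submodular. In particular, $I(X\mid Y)\le I(X)$ and $\gamma_{2N}\le2\gamma_N$. The next bound is standard (Srinivas et al., 2010).

**Lemma A.1.** Let $X=\{x_1,\dots,x_r\}$ be disjoint from $Y$. Suppose that $\sigma(x_i\mid Y\cup\{x_1,\dots,x_{i-1}\})\ge\eta>0$ for every $i$. Then $r\eta^2\le c_\lambda I(X\mid Y)\le\Gamma_r$.

*Proof.* By concavity, $s\le\frac{c_\lambda}2\log(1+s/\lambda)$ for $s\in[0,1]$. Apply this to each conditional variance and sum. ∎

The hypothesis holds if the members of $X$ are selected after all of $Y$, each with $\tilde\sigma\ge\eta$.

### A.2 Proof of part (a)

Work on $\mathcal E$. If R5 is used, then $H_T=|\mathcal G^\star|$ and the claim holds, so suppose it is not. By Lemma A.1 with $Y=\emptyset$, at most $N_\varepsilon$ probes have $2\beta\tilde\sigma\ge\varepsilon$. If there are no other probes, then $H_T\ge N-N_\varepsilon$.

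Otherwise, let $t$ be the first round containing a probe with $2\beta\tilde\sigma<\varepsilon$. At most $N_\varepsilon+b$ non-hits are selected through round $t$. This proves the claim if $t=T$.

Suppose $t<T$. That probe maximized $\tilde\sigma$ among undecided candidates. Every candidate undecided in round $t+1$ therefore has $2\beta\sigma_{t+1}(g)<\varepsilon$. By (2), all unselected members of $\mathcal G^\star_\varepsilon$ are accepted after the labelling in that round. At that moment,

$$H_t+\alpha\ge|\mathcal G^\star_\varepsilon|,\qquad H_t+\ell\ge N-N_\varepsilon-b.$$

Now follow $\min\{\alpha,\ell\}$ until it ends at zero. Selecting an accepted candidate lowers it by one. Any other selection requires $\alpha<\ell$ and leaves it unchanged. New labels cannot lower it. So at least $\min\{\alpha,\ell\}$ further hits are selected, which proves (a). ∎

### A.3 A thin band carries little information

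Under Assumption 4.2, put

$$Z_g=\frac{f(g)-\tau}{\sqrt{k(g,g)}}\sim\mathcal N(-a_g,1),\qquad a_g\le a.$$

Rank the candidates by decreasing $Z_g$, breaking ties in a fixed order. Let $U(g)$ be the set ranked strictly above $g$. For $0<w\le1/\kappa$, define the band and the set above it:

$$S_w=\{g:|Z_g|\le w/v\},\qquad A_w=\{g:Z_g>w/v\}.$$

Note that $w/v\le1/2$, and that $|f(g)-\tau|\le w$ implies $g\in S_w$.

**Lemma A.2.** Fix $g$. Let $\psi$ be a nonnegative function on subsets of $\mathcal G\setminus\{g\}$ that is nonincreasing under inclusion. Then

$$\mathbb E\big[\psi(U(g))\mathbf 1\{g\in S_w\}\big]\le2\kappa w\,\mathbb E\,\psi(U(g)).$$

*Proof.* We follow the argument of Chernozhukov et al. (2015) and Kozbur (2021). Let $\rho_h\le1$ be the correlation of $Z_h$ and $Z_g$. The vector $V=(Z_h-\rho_hZ_g)_h$ is independent of $Z_g$, and

$$Z_h-Z_g=V_h-(1-\rho_h)Z_g.$$

For fixed $V$, the set $U(g)$ therefore shrinks as $Z_g$ increases. Averaging over $V$ shows that $\Psi(s)=\mathbb E[\psi(U(g))\mid Z_g=s]$ is nondecreasing. Consequently,

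$$\Psi(s)\,\bar\Phi(s+a_g)\le\int_s^\infty\Psi(u)\phi(u+a_g)\,du\le\mathbb E\,\psi(U(g)).$$

We also have $\phi(x)/\bar\Phi(x)\le1+x_+$. For $x\le0$ the ratio is at most $2\phi(0)<1$, and for $x>0$ it is at most $(x+\sqrt{x^2+4})/2$ (Birnbaum, 1942). Hence

$$\int_{-w/v}^{w/v}\Psi(s)\phi(s+a_g)\,ds\le\frac{2w}{v}(2+a)\,\mathbb E\,\psi(U(g)).\qquad∎$$

**Lemma A.3.** Let $\mathcal Q$ contain each candidate independently with probability $1/2$, independently of $f$. For $0<w\le1/\kappa$ and every integer $r\ge1$,

$$
\mathbb E\Big[\mathbf 1\{|A_w\cap\mathcal Q|\le r\}\,\min\{r,|S_w|\}\Big]\le8\kappa wr,\tag{4}
$$

$$
\mathbb E\Big[\mathbf 1\{|A_w\cap\mathcal Q|\le N\}\max_{X\subseteq S_w,\ |X|\le N}I(X\mid A_w\cap\mathcal Q)\Big]\le16\kappa w\gamma_N.\tag{5}
$$

*Proof.* Consider weights $W_g=\psi_g(U(g)\cap\mathcal Q)$, with each $\psi_g$ nonnegative and nonincreasing. The weight $W_g$ is independent of the event $\{g\in\mathcal Q\}$. Applying Lemma A.2 conditionally on $\mathcal Q$ gives

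$$
\mathbb E\sum_{g\in S_w}W_g\le2\kappa w\,\mathbb E\sum_{g\in\mathcal G}W_g=4\kappa w\,\mathbb E\sum_{g\in\mathcal Q}W_g.\tag{6}
$$

For $g\in S_w$ we will also use

$$U(g)\cap\mathcal Q\subseteq(A_w\cap\mathcal Q)\cup(S_w\cap U(g)).\tag{7}$$

For (4), take $W_g=\mathbf 1\{|U(g)\cap\mathcal Q|<2r\}$, so that $\sum_{g\in\mathcal Q}W_g\le2r$. If $|A_w\cap\mathcal Q|\le r$, then by (7) the highest-ranked $\min\{r,|S_w|\}$ members of $S_w$ have weight one. Now (6) gives (4).

For (5), we split according to $|S_w|$. By (4), the event $\{|A_w\cap\mathcal Q|\le N,\ |S_w|\ge N\}$ has probability at most $8\kappa w$. The maximum in (5) never exceeds $\gamma_N$, so this event contributes at most $8\kappa w\gamma_N$.

For the remaining case, take

$$W_g=I(\{g\}\mid U(g)\cap\mathcal Q)\,\mathbf 1\{|U(g)\cap\mathcal Q|<2N\}.$$

The sum $\sum_{g\in\mathcal Q}W_g$ telescopes to the information gain of the highest-ranked $\min\{2N,|\mathcal Q|\}$ members of $\mathcal Q$. It is therefore at most $2\gamma_N$.

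Suppose $|A_w\cap\mathcal Q|\le N$ and $|S_w|<N$. By (7), the indicator in $W_g$ equals one for all $g\in S_w$. Monotonicity, the chain rule in rank order, and submodularity with (7) give, for every $X\subseteq S_w$,

$$
I(X\mid A_w\cap\mathcal Q)\le\sum_{g\in S_w}I\big(\{g\}\mid(A_w\cap\mathcal Q)\cup(S_w\cap U(g))\big)\le\sum_{g\in S_w}W_g.
$$

By (6), this case also contributes at most $8\kappa w\gamma_N$. ∎

The lemma applies both to $\mathcal Q=\mathcal P$ and to $\mathcal Q=\mathcal G\setminus\mathcal P$.

### A.4 Where the probes fall

*Phase* $j\ge0$ consists of the rounds in which $w=w_j:=2^{-j}/\kappa$. Rules R3–R5 can be used only in the last round of a phase. Put

$$D=\kappa^2\beta^2\Gamma_N,\qquad r_j=(j+1)b+\lfloor4^jD\rfloor.$$

For $j\ge1$, every R2 probe in phases $0,\dots,j-1$ has $\tilde\sigma>w_{j-1}/(2\beta)$. Lemma A.1 gives

$$\#\{\text{R2 probes before phase }j\}\le4^jD.\tag{8}$$

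**Lemma A.4.** Let $j\ge1$, $S=S_{w_{j-1}}$ and $A=A_{w_{j-1}}$. On $\mathcal E$:

1. Every probe in phase $j$ or later lies in $S$, and is selected after all members of $A\setminus\mathcal P$.
2. If R4 is used in phase $j$, then $|A\cap\mathcal P|\le r_j$.

*Proof.* Suppose phase $j$ is reached. At some slot in the last round of phase $j-1$, one of R3–R5 was used. All candidates undecided at that slot had $2\beta\tilde\sigma\le w_{j-1}$. Variances decrease and labels are permanent, so (2) shows that every candidate undecided in a later round lies in $S$.

Members of $A$ are hits outside $S$. From phase $j$ onward, each is therefore either selected or accepted. A probe occurs only when R1 does not apply, and so only when no accepted candidate outside $\mathcal P$ remains. This proves the first claim.

When R4 is used, no accepted candidate remains, so all of $A\cap\mathcal P$ has been selected. We count these selections by rule.

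- R1 selected none of them. It can select a reserve member only when $\alpha\ge\ell$, after which R4 is never used.
- R2 selected them only before phase $j$, by the first claim. By (8), this accounts for at most $\lfloor4^jD\rfloor$.
- R3–R5 fill at most $(j+1)b$ slots through phase $j$. ∎

### A.5 Completing the proof of part (b)

Fix an integer $J\ge1$. We bound the expectation of $\mathbf 1_{\mathcal E}$ times the number of probes, using $\kappa w_{j-1}=2^{1-j}$.

*Phase 0.* There are at most $4D$ probes by R2, by (8), and at most $b$ by R4.

*R2 in phase $j\ge1$.* Let $X_j$ be the set of these probes, and put $Y=A_{w_{j-1}}\setminus\mathcal P$. Suppose $\mathcal E$ holds and $X_j\ne\emptyset$. By Lemma A.4, $X_j\subseteq S_{w_{j-1}}$ and all of $Y$ was selected earlier, so $|Y|\le N$. Lemma A.1 gives

$$|X_j|\le\frac{4\beta^2}{w_j^2}\,c_\lambda I(X_j\mid Y).$$

By (5) with $\mathcal Q=\mathcal G\setminus\mathcal P$,

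$$\mathbb E\big[|X_j|\mathbf 1_{\mathcal E}\big]\le4\kappa^2\beta^24^j\cdot16\cdot2^{1-j}\,\Gamma_N=128\cdot2^jD.$$

*R4 in phase $j\ge1$.* There are at most $b\le r_j$ such probes. By Lemma A.4, on $\mathcal E$ their number is at most

$$\mathbf 1\{|A_{w_{j-1}}\cap\mathcal P|\le r_j\}\,\min\{r_j,|S_{w_{j-1}}|\}.$$

By (4) with $\mathcal Q=\mathcal P$, its expectation is at most

$$16\cdot2^{-j}r_j\le16(j+1)2^{-j}b+16\cdot2^jD.$$

*All phases $j\ge J$ together.* By Lemma A.4, on $\mathcal E$ the number of these probes is at most

$$\mathbf 1\{|A_{w_{J-1}}\setminus\mathcal P|\le N\}\,\min\{N,|S_{w_{J-1}}|\}.$$

By (4), its expectation is at most $16\cdot2^{-J}N$.

Sum the two middle bounds over $1\le j<J$, using $\sum_{j\ge1}(j+1)2^{-j}=3$, and add the first and last. Since $\mathbb P(\mathcal E^c)\le1/N$ and $R_T\le N$, inequality (3) yields

$$\mathbb E R_T\le144\cdot2^JD+16\cdot2^{-J}N+49b+1.$$

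Let $x=\frac14\sqrt{N/D}$. If $x\le1$, then $R_T\le N\le4\sqrt{ND}$. Otherwise choose $J\ge1$ with $x\le2^J<2x$. The first two terms then sum to at most $(72+64)\sqrt{ND}$. Since $\sqrt{ND}=\kappa\beta\sqrt{N\Gamma_N}$ and $b\ge1$, this proves (b). ∎

## Appendix B. Proof of Theorem 4.5

Work on $\mathcal E$. If every hit is selected, there is nothing to prove. Otherwise some hit $g^\star$ is available in every round, and $p_t(g^\star)>\Phi(-\beta)$. Every $g\in B_t$ then has $p_t(g)>\Phi(-\beta)$, and so $f(g)>\tau-2\beta\sigma_t(g)$.

Put $\eta=\varepsilon/(2\beta)$ and $X_t=\{g\in B_t:\sigma_t(g)\ge\eta\}$. Every selected non-hit either belongs to some $X_t$ or is counted by $M_\varepsilon$. It remains to show that $\sum_t|X_t|\le L_\varepsilon$.

Let $Y_t=\bigcup_{s<t}B_s$, and let $\Sigma_t$ be the posterior covariance of $X_t$ given $Y_t$. For positive semidefinite $M$ we have $\det(\mathrm{Id}+M)\ge1+\operatorname{tr}M$. Together with $\log(1+x)\ge x/(1+x)$, this gives

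$$
I(B_t\mid Y_t)\ge\tfrac12\log\det(\mathrm{Id}+\lambda^{-1}\Sigma_t)\ge\tfrac12\log\Big(1+\frac{|X_t|\eta^2}{\lambda}\Big)\ge\frac{|X_t|}{2(b+\lambda/\eta^2)}.
$$

The left sides sum to at most $\gamma_N$, which gives the first bound in $L_\varepsilon$.

For the second bound, choose one member of each nonempty $X_t$. By Lemma A.1, there are at most $\Gamma_T/\eta^2$ such rounds, and each contributes at most $b$.

Under Assumption 4.2, the density of $f(g)$ is at most $1/v$, so $\mathbb EM_\varepsilon\le n\varepsilon/v$. Hence

$$\mathbb ER_T\le\frac{n\varepsilon}v+\frac{8\lambda\beta^2\gamma_N}{\varepsilon^2}+2b\gamma_N+1.$$

Take $\varepsilon=(v\lambda\beta^2\gamma_N/n)^{1/3}$. ∎

## Appendix C. Proofs for the Hard Instances

Throughout, the variables $\xi$ are independent standard Gaussians.

### C.1 Proof of Theorem 5.1

It suffices to give one prior for each of the two terms, and to use the prior whose bound is larger.

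**The batch term.** Split the library into two groups of size at least $N$, with $f=\xi_1$ on one and $f=\xi_2$ on the other. Then $\gamma_N\le\log(1+N/\lambda)\le\gamma$.

The first batch is independent of $f$, and at least half of it lies in one group. With probability $\Phi(\tau)\bar\Phi(\tau)$, that group contains no hits while the other consists of hits. On this event $R_T\ge b/2$.

**The square-root term.** Let $q=\lfloor n/N\rfloor\ge2$, and define $x_q$ by $\bar\Phi(x_q)=1/(2q)$. Then $x_q\ge0.67$, and $x_q\sim\sqrt{2\log q}$ as $q\to\infty$. Since $q^2\ge n/N$, we get $x_q\ge c'\sqrt{\log(n/N)}$ for a universal $c'>0$. Set

$$
\eta=\min\left\{\sqrt{\lambda\gamma/N},\ \frac1{2x_q}\right\},\qquad s=\sqrt{1-\eta^2}\ge\tfrac12,\qquad f(g)=s\xi_0+\eta\xi_g.
$$

The kernel matrix of any $N$ candidates has one eigenvalue at most $N$, and its other eigenvalues equal $\eta^2$. Thus

$$\gamma_N\le\tfrac12\log(1+N/\lambda)+\frac{N\eta^2}{2\lambda}\le\gamma.$$

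Given $\xi_0$, the candidates are hits independently with probability $p=\bar\Phi((\tau-s\xi_0)/\eta)$. An unselected candidate's $\xi_g$ is independent of $\xi_0$ and the history. Every policy therefore has $\mathbb E[H_T\mid\xi_0]=Np$.

Form $N$ disjoint blocks of $q$ candidates. The number of blocks containing a hit is at most $\min\{N,|\mathcal G^\star|\}$, so

$$\mathbb E[R_T\mid\xi_0]\ge N\big(1-(1-p)^q-p\big).$$

The expression in parentheses is concave in $p$. It is at least $1-e^{-1/2}-1/4>1/8$ at $p=1/(2q)$, and at least $1/4$ at $p=1/2$. It is therefore at least $1/8$ whenever $s\xi_0\in[\tau-\eta x_q,\tau]$.

This interval has length at most $1/2$, and the density of $s\xi_0$ on it is at least $\phi(2|\tau|+1)$. Since $R_T\ge0$,

$$
\mathbb ER_T\ge\frac{\phi(2|\tau|+1)}8\,N\eta x_q=\frac{\phi(2|\tau|+1)}8\min\left\{x_q\sqrt{\lambda N\gamma},\ \frac N2\right\}.\qquad∎
$$

### C.2 Proof of Proposition 5.2

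**(a)** Take two groups of $N$ candidates, with responses $\xi_1$ and $\xi_2$. After $r$ observations of a group with sum $y$, its hit probability is $\Phi(y/\sqrt{r+1})$. Draw each group's noise sequence in advance, and consider these independent events:

- $\xi_1\in[1,2]$, and the first noise variable of group 1 is below $-2$.
- $\xi_2\in[-1/N,0]$, and the first noise variable of group 2 exceeds $1$.
- All partial sums of the next $N-1$ noise variables of group 2 are positive.

The first event has constant probability, and the second has probability of order $1/N$. By Sparre Andersen's theorem (Feller, 1971, Ch. XII), a random walk with continuous symmetric steps stays positive for $r\ge1$ steps with probability $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$. The intersection thus has probability at least $cN^{-3/2}$.

On this intersection, group 1 has hit probability below $1/2$ after one query, while group 2 always has hit probability at least $1/2$. PoH therefore queries group 1 at most once. Group 1 consists of $N$ hits with margin 1, and group 2 contains no hit.

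**(b)** Take $20T$ groups of $b$ candidates. On group $i$, let $f=m_i+\xi_i$, with distinct means $m_i\in[-0.1,0]$. Then $\kappa\le3.1$ and $\gamma_N\le10T\log(1+b)$.

Untested groups keep their distinct prior hit probabilities. By induction, PoH selects one entire new group in every round. Hence $\mathbb EH_T\le\bar\Phi(1)N\le0.16N$.

The number of groups consisting of hits has mean at least $20T\,\bar\Phi(1.1)\ge2.7T$ and variance at most $5T$. By Chebyshev's inequality, it is at least $T$ with probability $1-O(1/T)$. Thus $\mathbb E\min\{N,|\mathcal G^\star|\}=(1-o(1))N$, and the claim follows. ∎
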